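# A Direct Proof of the Clique Representation for Selection in Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from an evolved population requires knowing which conditional independencies survive repeated selection. The main theorem of Dai, Tang, Spirtes and Zhang (2026) describes them by a single directed acyclic graph, obtained by completing the ancestors of selection to a clique. Their proof computes a maximal ancestral graph and then passes to an equivalent directed graph. We prove the theorem in full from the definition of d-separation alone. One operation gives both directions: replace the stretch of an open path between its first and last observed traits involved in selection. The argument allows any ordering of the clique, so their single-domain identification theorem also follows in a few lines.

## 1 Introduction

Constraint-based causal discovery reads causal structure from conditional independence (CI) relations (Spirtes et al., 2000). Selection complicates this reading, because traits that jointly affect who is observed can become dependent without causing one another. In an evolving population, selection acts in every generation, and inheritance carries its effects forward.

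Dai et al. (2026) model this process by a directed acyclic graph (DAG) with one layer per generation. Only the last layer of traits is observed, and all earlier reproduction events are conditioned on. Their main result, Theorem 1 of that paper, says that for d-separation the entire history can be replaced by a clique on the traits involved in selection. Their identification results rest on this representation.

Their proof, the only one we know, goes through maximal ancestral graphs (MAGs; Richardson and Spirtes, 2002). It shows that the induced MAG does not depend on the generation, finds its adjacencies through inducing paths, and determines its edge marks. It then argues that this MAG is Markov equivalent to the proposed DAG.

Is the intermediate graph needed? We show that it is not. An open path can enter or leave the set of traits involved in selection, from or to the other traits, only along an edge pointing out of that set. The stretch between its first and last visits can therefore be exchanged without creating a collider at either junction. The resulting proof cites no theorem and treats both directions at once. The detour through the previous generation that we insert is due to Dai et al. Our contribution is that a single exchange proves the whole theorem.

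In §2 we recall the model. In §3 we state the representation theorem and its consequence for identification. In §4 we apply it to several domains, and §5 discusses limitations. Appendix A compares the two proofs, Appendix B gives all proofs, and Appendix C reviews related work.

## 2 Evolutionary Selection Model

This section fixes notation and recalls the model of Dai et al. (2026).

**Notations on graphs.** Every vertex counts as its own ancestor and descendant. A *path* has distinct vertices and may traverse edges in either direction. An inner vertex is a *collider* if both of its edges on the path point into it.

Given a set $Z$, an inner vertex *blocks* the path if it is a non-collider in $Z$, or a collider with no descendant in $Z$. A path is *open* if no inner vertex blocks it. For disjoint sets $A,B,Z$, we write $A\perp_d B\mid Z$ if no path from $A$ to $B$ is open given $Z$.

**Notations on evolution.** The traits are $X=\{X_1,\dots,X_d\}$, their heritable factors are $\epsilon_1,\dots,\epsilon_d$, and $S$ indicates reproduction. A superscript $(t)$ denotes the copy of a vertex or set in generation $t$.

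**Definition 1 (Evolutionary selection model).** Let $\mathcal G$ be a DAG on $X\cup\{S\}$ and let $T\ge1$. The DAG $\mathcal G^{(T)}$ has vertices $X_i^{(t)},\epsilon_i^{(t)}$ for $0\le t\le T$ and $S^{(t)}$ for $0\le t<T$. Its edges are:

- $X_i^{(t)}\to X_j^{(t)}$, for $X_i\to X_j\in\mathcal G$ and $t\le T$;
- $X_i^{(t)}\to S^{(t)}$, for $X_i\to S\in\mathcal G$ and $t<T$;
- $\epsilon_i^{(t)}\to X_i^{(t)}$, for all $i$ and $t\le T$;
- $\epsilon_i^{(t)}\to\epsilon_i^{(t+1)}$, for all $i$ and $t<T$.

With $S^{(<T)}=\{S^{(0)},\dots,S^{(T-1)}\}$, the observed distribution is $p(X^{(T)}\mid S^{(<T)}=1)$.

**Which part of $\mathcal G$ does selection leave alone?** Split the traits into those involved in selection and the rest:
$$K=X\cap\operatorname{an}_{\mathcal G}(S),\qquad R=X\setminus K.$$
A parent of an ancestor of $S$ is an ancestor of $S$, so
$$\text{no edge of }\mathcal G\text{ points from }R\text{ to }K\cup\{S\}.\tag{1}$$
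We call an edge $X_i\to X_j$ of $\mathcal G$ *shared* if $X_j\in R$. By (1), every other edge between traits has both ends in $K$.

## 3 Model Characterization and Identification

We first describe the d-separations of the model (§3.1), and then what they reveal about $\mathcal G$ (§3.2).

### 3.1 The Markov Properties

**Definition 2 (Clique-augmented DAG).** For any ordering $\sigma$ of $K$, the graph $\mathcal G^\sigma$ on $X$ consists of the shared edges and all edges $X_i\to X_j$ with $X_i,X_j\in K$ and $\sigma(X_i)<\sigma(X_j)$.

This graph is acyclic, since it is acyclic on each of $K$ and $R$ and has no edge from $R$ to $K$. If $\sigma$ is the restriction of a topological ordering of $\mathcal G$, the clique contains all edges of $\mathcal G$ within $K$. In that case $\mathcal G^\sigma$ is exactly the clique-augmented DAG $\mathcal G^+$ of Dai et al.

**Theorem 1 (Clique-augmented DAG representation).** *For every DAG $\mathcal G$ on $X\cup\{S\}$, every $T\ge1$, every ordering $\sigma$ of $K$, and all disjoint $A,B,C\subseteq X$,*
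$$A^{(T)}\perp_d B^{(T)}\mid C^{(T)}\cup S^{(<T)}\ \text{ in }\mathcal G^{(T)}
\quad\Longleftrightarrow\quad
A\perp_d B\mid C\ \text{ in }\mathcal G^\sigma .$$

Taking $\mathcal G^\sigma=\mathcal G^+$ gives Theorem 1 of Dai et al. The proof is in Appendix B.1, and their running example illustrates it.

**Example 1.** Let $\mathcal G$ have the edges
$$X_1\to S,\quad X_2\to X_3\to S,\quad X_1\to X_4\to X_5,\quad X_1\to X_5,\quad X_3\to X_5.$$
Then $K=\{X_1,X_2,X_3\}$, which we order by index. Given $C=\{X_3\}$, the path $X_4\leftarrow X_1\to X_3\leftarrow X_2$ is open in $\mathcal G^+$, but it uses an edge absent from $\mathcal G$.

Its first and last vertices in $K$ are $X_1$ and $X_2$. To obtain an open path in $\mathcal G^{(T)}$, keep $X_4^{(T)}\leftarrow X_1^{(T)}$ and join $X_1^{(T)}$ to $X_2^{(T)}$ through their heritable factors and $S^{(T-1)}$. The retained edge makes $X_1^{(T)}$ a non-collider. The discarded stretch never needs to be examined.

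### 3.2 Model Identification

Two DAGs are *Markov equivalent* if they have the same d-separations. The completed partially directed acyclic graph (CPDAG) of a DAG has the same adjacencies as that DAG. It orients an edge exactly when all Markov equivalent DAGs agree on its direction.

Assume faithfulness: the observed CI relations are exactly the d-separations on the left of Theorem 1. They are then those of $\mathcal G^+$. Hence any procedure that is sound and complete for DAGs, such as PC with correct CI decisions (Spirtes et al., 2000), returns the CPDAG of $\mathcal G^+$. The following is Theorem 2 of Dai et al.

**Theorem 2 (Soundness and completeness of identification).** *Let $\mathcal C$ be this CPDAG.*

1. ***Adjacencies.*** *Distinct traits are adjacent in $\mathcal C$ if and only if they are adjacent in $\mathcal G$ or both lie in $K$.*
2. ***Oriented edges.*** *If $X_i\to X_j\in\mathcal C$, then $X_i\to X_j\in\mathcal G$ and $X_j\notin K$.*
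3. ***Unoriented edges.*** *If $X_i - X_j\in\mathcal C$, then some DAG $\mathcal G'$ on $X\cup\{S\}$ yields the same CPDAG and differs from $\mathcal G$ in the direct causal relation between $X_i$ and $X_j$.*

## 4 Generalization to Heterogeneous Data

Several domains need no further path argument, because a domain label can be treated as a trait that is inherited without mutation.

Let $I\subseteq X\cup\{S\}$ contain the variables whose mechanisms change. Following Dai et al., form $\mathcal G^{+I}$ by adding to $\mathcal G^+$ a vertex $\zeta$ with edges into $I\cap X$. If $I$ meets $K\cup\{S\}$, also add edges from $\zeta$ into all of $K$.

**Corollary 1 (Invariance across domains).** *Consider finitely many distributions $p^{(k)}$ generated by the same $\mathcal G^{(T)}$, each giving positive probability to $S^{(<T)}=1$. Suppose their mechanisms agree except at copies of vertices in $I$. For disjoint $A,C\subseteq X$, if $\zeta\perp_d A\mid C$ in $\mathcal G^{+I}$, then $p^{(k)}(A^{(T)}\mid C^{(T)},S^{(<T)}=1)$ can be chosen not to depend on $k$.*

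**Why a common generation?** Theorem 3 of Dai et al. also allows $T$ to vary by domain, but this requires a further assumption. Take one trait and an edgeless $\mathcal G$. Let $\epsilon_1^{(0)}$ be standard normal, and let each inheritance step and each trait mechanism add independent standard normal noise. No mechanism changes, so $\zeta$ is isolated. Yet the observed law $N(0,T+2)$ depends on $T$. This issue does not affect Theorems 1 and 2.

## 5 Conclusion and Limitations

The clique representation follows from one exchange of subpaths, with no added assumption, and it yields the single-domain identification theorem in full. The proof uses the model's assumption that each trait has its own chain of heritable factors, so it does not cover interacting factors. We have not treated the extension of Dai et al. to several selection variables, or their multi-domain orientation theorem.

## Appendix A: More on the Motivation

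The proof of Dai et al. (2026, Appendix B.4) works with pairs of vertices and relies on general theory to reach arbitrary conditioning sets. It needs three ingredients:

1. The induced MAG preserves the observed d-separations (Richardson and Spirtes, 2002).
2. Its adjacencies are characterized by inducing paths, and its edge marks by ancestry.
3. The MAG so computed is Markov equivalent to $\mathcal G^+$.

For the third, they observe that a clique contains no v-structure. Equivalence of MAGs also depends on colliders on discriminating paths (Ali et al., 2009), so a complete check must account for these too.

The proof below needs none of the three, and it does not reprove them. It fixes the conditioning set and transfers one open path. It also needs no separate argument for invariance in $T$.

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 1

Identify $X^{(T)}$ with $X$, so that both graphs contain the shared edges. "Open" means open given $C\cup S^{(<T)}$ in $\mathcal G^{(T)}$, and given $C$ in $\mathcal G^\sigma$.

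By (1), every edge out of a vertex of $R$ is shared, in either graph. So a vertex of $R$ has the same descendants in both graphs, all in $R$. Likewise, all descendants of $R^{(t)}$ lie in $R^{(t)}$.

**Step 1: In either graph, an open path with both ends in $X$ uses only shared edges at vertices of $R$.**

The only other edges at $R$ are the edges $X_i\leftarrow\epsilon_i^{(T)}$ of $\mathcal G^{(T)}$ with $X_i\in R$. Suppose the path uses one, and follow it from $X_i$ across this edge. It ends in $X$ and cannot revisit $X_i$, so it leaves the chain $\epsilon_i^{(0)},\dots,\epsilon_i^{(T)}$ along an edge $\epsilon_i^{(t)}\to X_i^{(t)}$ with $t<T$.

Keep following it while the arrows point forward. We stay in $R^{(t)}$, where the path cannot end, so we reach a collider in $R^{(t)}$. Its descendants lie in $R^{(t)}$, so none is conditioned on. It therefore blocks the path, a contradiction.

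**Step 2: In either graph, any distinct $X_i,X_j\in K$ are joined by an open path with no inner vertex in $X$.** Call such a path a *bridge*.

In $\mathcal G^\sigma$, take the edge between them. For $\mathcal G^{(T)}$, choose directed paths in $\mathcal G$ from $X_i$ and from $X_j$ to $S$. Cut both at the first vertex $m$ of the former that lies on the latter, so that they meet only at $m$. This gives the path
$$X_i\leftarrow\epsilon_i^{(T)}\leftarrow\epsilon_i^{(T-1)}\to X_i^{(T-1)}\to\cdots\to m^{(T-1)}\leftarrow\cdots\leftarrow X_j^{(T-1)}\leftarrow\epsilon_j^{(T-1)}\to\epsilon_j^{(T)}\to X_j,$$
where $m$ may equal $X_i$, $X_j$ or $S$. Its only collider, $m^{(T-1)}$, is an ancestor of $S^{(T-1)}$. Its other inner vertices are factors or past traits, which are not conditioned on. So it is open.

**Step 3: The exchange.**

Let $p$ be an open path from $a\in A$ to $b\in B$ in either graph. It suffices to find an open path from $a$ to $b$ in the other.

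If $p$ avoids $K$, then $a\in R$, and by Step 1 the path stays in $R$ and uses only shared edges. Its vertices have the same descendants in the other graph, so it is open there too.

Otherwise, let $u$ and $v$ be the first and last vertices of $p$ in $K$. Apply Step 1 inward from each end of $p$. It shows that the segments from $a$ to $u$ and from $v$ to $b$ use only shared edges, and lie in $R$ apart from $u$ and $v$. In the other graph, join these segments by a bridge from $u$ to $v$, or directly if $u=v$. The result $q$ is a path, since the bridge has no inner vertex in $X$. No inner vertex blocks it:

- A vertex in $R$ has the same two edges and the same descendants as it had on $p$.
- An inner vertex of the bridge does not block, by Step 2.
- If $u$ is an inner vertex, the edge before it is shared, so it points away from $u$ into $R$. Thus $u$ is a non-collider on both $p$ and $q$, and $u\notin C$ because $p$ is open. The same holds for $v$, using the edge after it.

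Hence $q$ is open. ∎

### B.2 Proof of Theorem 2

**Adjacencies.** These are the adjacencies of $\mathcal G^+$, which are as stated by Definition 2.

**Oriented edges.** The left side of Theorem 1 does not involve $\sigma$, so all the graphs $\mathcal G^\sigma$ are Markov equivalent. Reversing $\sigma$ reverses every edge within $K$, so no such edge is oriented in $\mathcal C$. Every oriented edge is therefore shared: it belongs to $\mathcal G$ and its head lies outside $K$.

**Unoriented edges.** Name the ends so that $X_i\to X_j\in\mathcal G^+$; then $X_j\to X_i\notin\mathcal G$. Since the edge is unoriented, some DAG $\mathcal H$ Markov equivalent to $\mathcal G^+$ contains $X_j\to X_i$. Let $\mathcal G'$ be $\mathcal H$ together with an isolated vertex $S$. Then $(\mathcal G')^+=\mathcal H$, so $\mathcal G'$ also yields $\mathcal C$, and it contains $X_j\to X_i$. ∎

### B.3 Proof of Corollary 1

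Let $\mathcal H$ be $\mathcal G$ with a new trait $\zeta$ pointing to every vertex of $I$, and put $\zeta$ first in the topological ordering. This trait is an ancestor of $S$ exactly when $I$ meets $K\cup\{S\}$. Hence $\mathcal H^+=\mathcal G^{+I}$, and Theorem 1 gives
$$\zeta^{(T)}\perp_d A^{(T)}\mid C^{(T)}\cup S^{(<T)}\quad\text{in }\mathcal H^{(T)}.$$

Draw the initial heritable factor of $\zeta$ uniformly from the domain labels, and let its later factors and all $\zeta^{(t)}$ copy their parent. For $w\in I$, let $w^{(t)}$ use the mechanism of domain $\zeta^{(t)}$. All other vertices use their common mechanisms. The resulting law factorizes along $\mathcal H^{(T)}$, and given $\zeta^{(T)}=k$ the original variables have law $p^{(k)}$.

For a law that factorizes along a DAG, d-separation implies conditional independence (Lauritzen et al., 1990). Thus $A^{(T)}$ is independent of the domain label given $C^{(T)}$ and $S^{(<T)}=1$, as claimed. ∎

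## Appendix C: Related Work

**Evolutionary selection.** The model, the clique-augmented DAGs, Theorem 1 for topological orderings, Theorem 2 and the invariance criterion of §4 are due to Dai et al. (2026). The bridge in Step 2 is the inducing path from their adjacency argument, and they use similar detours to prove their Lemma 1. Lee (2026) studies the spurious adjacencies that selection and inheritance produce among the ancestors of a selected trait.

**Selection and ancestral sets.** Armen and Evans (2018) show that selection in a Bayesian network affects only the ancestors of the selection variables, which parallels the split into $K$ and $R$. Step 1 applies the familiar principle that d-separation depends only on ancestors of the sets in question (Lauritzen et al., 1990). Cutting and rejoining open paths is likewise a standard technique (Spirtes et al., 2000; Richardson and Spirtes, 2002).

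**Equivalence of graphical models.** Ali et al. (2009) characterize Markov equivalence for MAGs. Drton and Richardson (2008) show that arrowheads at simplicial vertices of a bidirected graph can be dropped without changing its independence model, which resembles the freedom to order the clique. Carey et al. (2025) study finer equivalences for DAGs with latent and selection variables. Our proofs use none of these equivalence results.
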